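\documentclass{article}
\usepackage{bm,amsmath,amsthm,amssymb}
\usepackage{float,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{Time-weighted rational approximation of the matrix exponential:
a sharp threshold and a root-exponential law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rational approximation of $\exp(-tz)$ for $z\ge0$ with $n$ poles
shared by all $t$ in a time interval $T$ with right endpoint $1$, the error
being weighted by $t^\beta$. For $\beta=\gamma n$, G\"uttel and Shao showed that
$-n/\sqrt2$ is the asymptotically best concentrated real pole if
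$\gamma\ge0.1684$. We determine the asymptotically best concentrated pole for
every $\gamma>0$. The pole $-n/\sqrt2$ gives the best geometric rate among all
choices of real poles if and only if $\gamma$ reaches an explicit threshold,
which depends on $T$ and is at most $0.1377\ldots$. We then treat weaker weights,
using an explicit selection of distinct real poles and a lower bound for
arbitrary complex poles. For $T=(0,1]$ and fixed $\beta>0$, the smallest weighted
error has the exact order $n^{-1/4}\exp(-\pi\sqrt{\beta n})$ for real and complex
poles alike, while concentrated poles converge at best algebraically. For
$T=(0,1]$ and $\beta=\gamma n$, the best geometric rate is
$\exp(-\pi\sqrt\gamma+O(\gamma))$ as $\gamma\to0$.
\end{abstract}

\section{Introduction}
Many simulations of diffusive processes require the vector $\exp(-tA)\bm b$, with
a symmetric positive semidefinite matrix $A$, at a large number of times
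$t\in T=[t_{\min},t_{\max}]$. If $\exp(-tz)$ is replaced by rational functions
whose $n$ poles do not depend on $t$, then $n$ shifted linear solves serve the
whole interval. Negative poles are particularly attractive because they keep
these systems real and positive definite.

Let $\Sigma=\{\sigma_1,\dots,\sigma_n\}\subset\C\setminus[0,+\infty)$ be a set of
poles, with repetitions allowed. We call $\Sigma$ \emph{real} if all $\sigma_j<0$,
and \emph{concentrated} if in addition all $\sigma_j$ coincide. Define
\[
 \mathcal R_\Sigma=\left\{\frac{P(z)}{\prod_{j=1}^n(z-\sigma_j)}:\deg P\le n\right\},
 \qquad
 \rho_\Sigma(t)=\inf_{r\in\mathcal R_\Sigma}\,\sup_{z\ge0}|r(z)-\exp(-tz)|,
\]
where $P$ may have complex coefficients. By the spectral theorem, $\rho_\Sigma(t)$
bounds the attainable $2$-norm error for every such $A$ and every unit vector $\bm b$.

When the solution decays, late times call for a smaller absolute error than early
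ones. We rescale time so that $t_{\max}=1$ and write $T=[1/\tau,1]$, with $T=(0,1]$
if $\tau=+\infty$. (For a general $t_{\max}$, divide all poles by $t_{\max}$.) The
\emph{time-weighted error} is
\begin{equation}\label{werr}
 E_\beta(\Sigma)=\sup_{t\in T}\,t^\beta\rho_\Sigma(t).
\end{equation}
Its infima over all complex, real, and concentrated sets of $n$ poles are denoted
by $E^\C_{n,\beta}\le E^\R_{n,\beta}\le E^{\rm conc}_{n,\beta}$. The fixed exponents
$\beta=3/2$ and $\beta=5/2$ are used in electromagnetic modeling \cite{BG25}, and
the exponents $\beta=\gamma n$ were studied in \cite{GS26}.

The real-pole problem for a single time point is well understood. Andersson
\cite{And81} found the convergence rate for poles concentrated at $-nq$; the best
rate is $\sqrt2-1$, attained at $q=1/\sqrt2$. Borwein \cite{Bor83} proved that the
best real poles are concentrated, and Xue and Zhang \cite{XZ26} recently showed
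that the error carries a prefactor of order $n^{-1/2}$ when $q<3\sqrt3/2$. On time
intervals, contour integration gives complex poles with errors of the form
$\exp(-cn/\log\tau)$ for large $\tau$ \cite{LPS06,WT07}, and RKFIT optimizes complex
poles numerically \cite{BG17}. The real poles of Druskin, Knizhnerman and Zaslavsky
\cite{DKZ09} depend on a bounded spectral interval.

The closest earlier work is that of G\"uttel and Shao, who extended Andersson's
result to time intervals in \cite{GS25} and to the weighted error in \cite{GS26}.
By \cite[Theorem~2.2]{GS26}, the asymptotically best concentrated pole for
$\beta=\gamma n$ is $-n/\sqrt2$ whenever $\gamma\ge0.1684$. For long time intervals
they propose distinct real poles based on Zolotarev functions, whose convergence
they assess numerically.

Our first contribution, in section~\ref{sec:conc}, is the sharp form of their
theorem. We determine the asymptotically best concentrated pole for every
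$\gamma>0$. We show that $-n/\sqrt2$ gives the best geometric rate, even among
\emph{all} real poles, if and only if $\gamma\ge\gamma_*(\tau)$, where
$\gamma_*(\tau)$ is explicit and
\[
 \gamma_*(\tau)\le\gamma_*(+\infty)=0.1377\ldots.
\]
Below this threshold no choice of real poles attains the rate $\sqrt2-1$.

Our second contribution covers the weaker weights for which concentration is
inefficient. Suppose that $\rho_\Sigma(t)\le e^{-\ell(t)}$ is required on a compact
interval $T$, where $\ell\ge0$ is Lipschitz in $\log t$ with constant $K\ge1$. We
show that the smallest possible number of poles is
\begin{equation}\label{count}
 \frac2{\pi^2}\int_T\Bigl(\ell(t)-\tfrac12\log(1+\ell(t))\Bigr)\frac{dt}t
 +O\Bigl(\max_T\ell+K(1+\log\tau)\Bigr),
\end{equation}
with an absolute implied constant. The upper bound is obtained in
section~\ref{sec:poles} with explicit, distinct, real poles. The lower bound is
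proved in section~\ref{sec:lower} for arbitrary complex poles.

In section~\ref{sec:rates} we apply \eqref{count} to the error \eqref{werr}. For
$T=(0,1]$ and fixed $\beta>0$ we obtain
\[
 E^\R_{n,\beta}\asymp E^\C_{n,\beta}\asymp n^{-1/4}\exp\bigl(-\pi\sqrt{\beta n}\bigr),
\]
with constants depending only on $\beta$. In this setting, restricting to real
poles therefore costs only a bounded factor in accuracy. For $\beta=\gamma n$ with
small $\gamma$ and large $\tau$ we find the leading term of the best convergence
exponent. Section~\ref{sec:concl} contains our conclusions. Throughout, $C$ denotes
a positive absolute constant that may change from line to line.

\section{Concentrated real poles for every weight exponent}\label{sec:conc}
Let $\Sigma_{n,q}$ consist of $n$ poles at $-nq$. Andersson's theorem \cite{And81}
(see also \cite[Theorem~2.1]{GS25}) states that, for every $z>0$,
\begin{equation}\label{andersson}
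 \lim_{n\to+\infty}\rho_{\Sigma_{n,z}}(1)^{1/n}=\widetilde H(z)
 :=\left|\frac{\widetilde z-1}{\widetilde z+1}\right|\exp\bigl(z\Re(\widetilde z^2)\bigr),
\end{equation}
where, among the roots of $z(\zeta^3-\zeta)+1=0$ with $\Im\zeta\ge0$, $\widetilde z$
is the one of smallest positive real part. Put
\[
 h=-\log\widetilde H,\qquad z_*=1/\sqrt2,\qquad h_*=h(z_*)=\log(1+\sqrt2).
\]
By \cite[Theorem~2.3]{GS25} and its proof, $h$ is continuous, increases strictly on
$(0,z_*]$, decreases strictly on $[z_*,+\infty)$, and tends to $0$ at both ends.
Moreover, on $(0,z_*]$ it is parametrized by $p\ge\sqrt2$ as
\begin{equation}\label{param}
 z=\frac1{p(p^2-1)},\qquad h(z)=\artanh\frac1p+s(p),\qquad s(p)=\frac{p^2-2}{2p(p^2-1)}.
\end{equation}
Differentiation gives
\begin{equation}\label{slope}
 zh'(z)=s(p),\qquad s'(p)=-\frac{p^4-5p^2+2}{2p^2(p^2-1)^2}.
\end{equation}
Thus $s$ increases from $s(\sqrt2)=0$ to a maximum at $p^2=(5+\sqrt{17})/2$ and then
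decreases to $0$. This maximum is the constant $0.1684$ (rounded) of \cite{GS26}.

\subsection{The error for arbitrary real poles}
To compare different pole sets we need estimates that are uniform in the poles. For
a real $\Sigma$ and $t>0$, write $\sigma_j=-a_j^2$ with $a_j>0$, and let
\[
 B(\zeta)=\prod_{j=1}^n\frac{a_j-\zeta}{a_j+\zeta},\qquad \phi(\zeta)=e^{t\zeta^2}B(\zeta).
\]
For $c>0$ and real $\eta$ we have
\begin{equation}\label{logphi}
 \log|\phi(c+ic\eta)|=tc^2(1-\eta^2)-\sum_{j=1}^nG(a_j/c,\eta),
\end{equation}
where $G(x,\eta)=\artanh\bigl(2x/(x^2+1+\eta^2)\bigr)$ is positive and decreases with
$|\eta|$. The first lemma is a version of the Hermite--Walsh error formula \cite{Walsh}.

\begin{lemma}\label{lem:hermite}
For every real $\Sigma$ and all $t,c>0$ there is an $r\in\mathcal R_\Sigma$ with
$r(\infty)=0$ and
\[
 \sup_{z\ge0}|r(z)-\exp(-tz)|\le\frac1\pi\int_\R|\phi(c+ic\eta)|\,d\eta.
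\]
\end{lemma}
\begin{proof}
As a function of $\xi$, the kernel $W(\zeta,\xi)=(1-B(\zeta)/B(\xi))/(\zeta-\xi)$ is
a polynomial of degree less than $n$ divided by $\prod_j(a_j-\xi)$. Hence
\begin{equation}\label{approximant}
 r(-\xi^2)=\frac1{2\pi i}\int_{\Re\zeta=c}e^{t\zeta^2}\bigl(W(\zeta,\xi)+W(\zeta,-\xi)\bigr)\,d\zeta
\end{equation}
defines an $r\in\mathcal R_\Sigma$ with $r(\infty)=0$. Let $\xi=i\sqrt z$ with $z\ge0$.
By Cauchy's formula in the strip $|\Re\zeta|<c$, the same integral with $W$ replaced
by $1/(\zeta-\xi)$ equals $e^{t\xi^2}$. Therefore
\[
 e^{-tz}-r(z)=\frac1{2\pi i}\int_{\Re\zeta=c}\phi(\zeta)
 \left(\frac{1/B(\xi)}{\zeta-\xi}+\frac{B(\xi)}{\zeta+\xi}\right)d\zeta,
\]
and it remains to use $|B(\xi)|=1$ and $|\zeta\pm\xi|\ge c$.
\end{proof}

We now show that the best vertical line also gives a lower bound. Define
\[
 M(c)=\max_{\Re\zeta=c}\log|\phi(\zeta)|,\qquad V_\Sigma(t)=\inf_{c\ge0}M(c).
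\]
For concentrated poles, the line through the saddle points of $\phi$ is the contour
used in \cite{XZ26}. In place of a saddle point expansion we use a convexity
argument, in the spirit of the lower bound in Cram\'er's large deviation theorem.

\begin{lemma}\label{lem:twosided}
For every real set $\Sigma$ of $n\ge1$ poles and every $t>0$, we have
$V_\Sigma(t)\ge-nh_*$ and $|\log\rho_\Sigma(t)-V_\Sigma(t)|\le C\sqrt n$.
\end{lemma}
\begin{proof}
The function $M$ is continuous and $M(0)=0$. Taking $\eta=1$ and $\eta=1/2$ in
\eqref{logphi}, and using $G(x,1)\le h_*$ and $G(x,1/2)\le2$, we get
\begin{equation}\label{Mlower}
 M(c)\ge-nh_*,\qquad M(c)\ge\tfrac34tc^2-2n.
\end{equation}
So $V=V_\Sigma(t)\in[-nh_*,0]$ is attained at some $c_0\ge0$, and there is a $c_1>c_0$
with $M(c_1)=V+2$. In terms of $y=|\zeta|^2$,
\[
 M(c)-2tc^2=\max_{y\ge c^2}\Bigl(-ty-\sum_{j=1}^n\artanh\frac{2a_jc}{a_j^2+y}\Bigr).
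\]
This is nonincreasing in $c$. It is also concave in $\log c$. Indeed, each quotient
is log-convex in $(\log c,y)$, $\artanh$ is convex and increasing on $[0,1]$, and the
constraint $y\ge c^2$ is convex in these variables. Monotonicity gives
$2\le2tc_1^2$, so that, by \eqref{Mlower},
\begin{equation}\label{c1}
 1\le tc_1^2\le6n.
\end{equation}

For the upper bound, apply Lemma~\ref{lem:hermite} with $c=c_1$. The integrand is at
most $e^{V+2}$ everywhere, and at most $e^{1-\eta^2}$ for $|\eta|\ge\sqrt{n+1}$. Since
$e^{-n}\le e^V$, we obtain $\rho_\Sigma(t)\le C\sqrt n\,e^V$.

For the lower bound, put $\delta=n^{-1/2}$ and $c_2=c_1e^\delta$. Concavity and
\eqref{c1} yield
\begin{equation}\label{c2}
 M(c_2)\le2M(c_1)-M(c_1e^{-\delta})+4tc_1^2(\cosh2\delta-1)\le V+C.
\end{equation}
It suffices to consider $r\in\mathcal R_\Sigma$ with uniform error $\varepsilon<e^V$.
The function $f(\zeta)=r(-\zeta^2)B(\zeta)$ is bounded and analytic for $\Re\zeta\ge0$.
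Let $m(c)=\sup_{\Re\zeta=c}|\phi-f|$. Then $m(0)=\varepsilon>0$, and $\log m$ is convex
by the three lines theorem. The maximum principle gives $|f|\le m(c_0)+e^V$ for
$\Re\zeta\ge c_0$, and hence
\begin{equation}\label{mM}
 \bigl|m(c)-e^{M(c)}\bigr|\le m(c_0)+e^V\qquad(c\ge c_0).
\end{equation}
At $c=c_1$ this shows that $\max\{m(c_0),m(c_1)\}\ge e^V>m(0)$. By convexity,
$m(c_1)\ge m(c_0)$ and $m(c_1)\ge e^V$. Now \eqref{c2} and \eqref{mM} give
$m(c_2)\le Cm(c_1)$. Using convexity once more,
\[
 \delta(V-\log\varepsilon)\le\frac{c_2-c_1}{c_1}\log\frac{m(c_1)}{m(0)}
 \le\log\frac{m(c_2)}{m(c_1)}\le C.
\]
Thus $\log\varepsilon\ge V-C\sqrt n$.
\end{proof}

The substitution $\zeta\mapsto\sqrt{nq}\,\zeta$ shows that $V_{\Sigma_{n,q}}(t)/n$
depends only on $qt$. Comparing Lemma~\ref{lem:twosided} with \eqref{andersson}, we find
\begin{equation}\label{Vconc}
 V_{\Sigma_{n,q}}(t)=-nh(qt).
\end{equation}

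\subsection{The threshold and the optimal pole}
For $1<\tau\le+\infty$, define
\begin{equation}\label{threshold}
 \gamma_*(\tau)=\sup_{t\in T,\ t<1}\frac{h_*-h(z_*t)}{\log(1/t)}.
\end{equation}
To evaluate this supremum, let $\mu(d)$ be the value of $zh'(z)$ at $z=z_*e^{-d}$. The
quotient at $t=e^{-d}$ is the mean $\chi(d)$ of $\mu$ over $[0,d]$. The function
$d^2\chi'(d)=d\,\mu(d)-\int_0^d\mu$ starts at $0$ and tends to $-h_*$. Its derivative
$d\,\mu'(d)$ is first positive and then negative, by \eqref{slope}. Hence $\chi$
increases up to a point $\log\tau_0$ and decreases afterwards, so that
\[
 \gamma_*(\tau)=\chi\bigl(\log\min\{\tau,\tau_0\}\bigr).
\]
At that point $\chi=\mu$. By \eqref{param}, $\tau_0=p(p^2-1)/\sqrt2$ and
$\gamma_*(+\infty)=s(p)$, where $p$ is the unique root in $(\sqrt2,+\infty)$ of
\[
 s(p)\Bigl(1+\log\frac{p(p^2-1)}{\sqrt2}\Bigr)+\artanh\frac1p=h_*.
\]
Numerically, $p\approx3.2504$, $\tau_0\approx21.98$, and $\gamma_*(+\infty)\approx0.13774$.
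Shorter intervals have smaller thresholds, such as $\gamma_*(2)\approx0.074$ and
$\gamma_*(10)\approx0.134$.

\begin{theorem}\label{thm:threshold}
Let $\gamma>0$ and $1<\tau\le+\infty$. If $\gamma\ge\gamma_*(\tau)$, let $q^*=1/\sqrt2$.
Otherwise, let $p$ be the largest real root of $2\gamma p(p^2-1)=p^2-2$, put
$z_\gamma=1/(p(p^2-1))$, and let $q^*$ be the unique solution in $(z_*,\tau z_*)$ of
\begin{equation}\label{balance}
 \widetilde H(q)=t_q^\gamma\,\widetilde H(qt_q),\qquad t_q=\max\{z_\gamma/q,\,1/\tau\}.
\end{equation}
Then the following statements hold as $n\to+\infty$.
\begin{enumerate}
\item[(a)] $(E^{\rm conc}_{n,\gamma n})^{1/n}\to\widetilde H(q^*)$, and
$E_{\gamma n}(\Sigma_{n,q_n})^{1/n}$ has this limit if and only if $q_n\to q^*$.
\item[(b)] If $\gamma\ge\gamma_*(\tau)$, then $(E^\R_{n,\gamma n})^{1/n}\to\sqrt2-1$. If
real sets $\Sigma_n$ of $n$ poles attain this rate, then for each $\delta>0$ all but
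$o(n)$ of their poles satisfy $|\sigma_j/n+1/\sqrt2|<\delta$.
\item[(c)] If $\gamma<\gamma_*(\tau)$, then $\liminf(E^\R_{n,\gamma n})^{1/n}>\sqrt2-1$.
\end{enumerate}
In particular, concentration at $-n/\sqrt2$ gives the best geometric rate among all
real poles if and only if $\gamma\ge\gamma_*(\tau)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:twosided} and \eqref{Vconc}, uniformly in $q>0$,
\[
 -\frac1n\log E_{\gamma n}(\Sigma_{n,q})=R(q)+O(n^{-1/2}),\qquad
 R(q)=\min_{t\in T}\bigl(h(qt)-\gamma\log t\bigr).
\]
The function $R$ is continuous, increases strictly on $(0,z_*]$, and satisfies $R\le h$.
As $h$ decreases strictly beyond $z_*$, part (a) follows once we show that $R$
increases strictly on $(0,q^*]$ and that $R(q^*)=h(q^*)$. By \eqref{threshold},
$R(z_*)=h_*$ if and only if $\gamma\ge\gamma_*(\tau)$, which settles that case.

Let $\gamma<\gamma_*(\tau)$. Then $\gamma<\max_{p\ge\sqrt2}s(p)$, so by \eqref{slope}
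the equation $zh'(z)=\gamma$ has exactly two solutions $z_\gamma<z_\gamma'$ in $(0,z_*)$.
The function $h(z)-\gamma\log z$ decreases up to $z_\gamma$, increases up to $z_\gamma'$,
and decreases afterwards. For $q\ge z_*$, its minimum over $qT$ is therefore attained
at $q$ or at $qt_q$. This means that
\[
 R(q)=\min\{h(q),h_1(q)\},\qquad h_1(q)=h(qt_q)-\gamma\log t_q.
\]
The continuous function $h_1$ equals $h(z_\gamma)+\gamma\log(q/z_\gamma)$ for
$q\le\tau z_\gamma$ and $h(q/\tau)+\gamma\log\tau$ for $q\ge\tau z_\gamma$. Hence it
increases strictly on $[z_*,\tau z_*)$. We have $h_1(z_*)<h_*$, while $h_1(q)>h_*$ as
$q$ approaches $\tau z_*$. So \eqref{balance}, which reads $h=h_1$, has exactly one
solution $q^*$ in $(z_*,\tau z_*)$, and $R=h_1$ on $[z_*,q^*]$. This proves (a).

For every real $\Sigma$, Lemma~\ref{lem:twosided} gives
$E_{\gamma n}(\Sigma)\ge\rho_\Sigma(1)\ge e^{-nh_*-C\sqrt n}$. Together with (a), this
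proves the limit in (b). Now let $\gamma>0$ be arbitrary, and suppose that real sets
$\Sigma_n$ satisfy $E_{\gamma n}(\Sigma_n)^{1/n}\to\sqrt2-1$ along a subsequence. To
finish (b) and (c), we show that the poles cluster as stated and that
$\gamma\ge\gamma_*(\tau)$.

Let $c_n$ minimize $M$ at $t=1$. Then $M(c_n)\le-nh_*+o(n)$, so $c_n>0$ for large $n$,
and \eqref{logphi} gives
\begin{equation}\label{nearopt}
 \frac{c_n^2}n(1-\eta^2)-\frac1n\sum_{j=1}^nG(a_j/c_n,\eta)\le-h_*+o(1)\qquad(\eta>0).
\end{equation}
The function $G(\cdot,1)$ attains its maximum $h_*$ only at $\sqrt2$, and it vanishes at
$0$ and $+\infty$. Taking $\eta=1$, we see that the distribution of the numbers $a_j/c_n$
converges weakly to the point mass at $\sqrt2$. Taking $\eta=1/2$ shows that $c_n^2/n$ is
bounded. By \eqref{nearopt}, each of its limit points $b$ satisfies
$b(1-\eta^2)-G(\sqrt2,\eta)\le-h_*$ for all $\eta>0$, with equality at $\eta=1$.
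Differentiating there gives $2b=-\partial_\eta G(\sqrt2,1)=1/\sqrt2$. Hence the
distribution of the numbers $a_j^2/n$ converges to the point mass at $z_*$, as claimed.

Next, fix $t\in T$ and $\delta>0$, and let $c$ minimize $M$ for $\Sigma_n$ at time $t$.
By \eqref{Mlower}, $tc^2\le3n$. For $\eta\ge\delta$, the function $G(x,\eta)$ is bounded
and Lipschitz in $\log x$, with constants depending only on $\delta$. Replacing
$\Sigma_n$ by $\Sigma_{n,z_*}$ therefore changes \eqref{logphi} by $o(n)$, uniformly in
$c>0$ and $\eta\ge\delta$. For $0\le\eta\le\delta$, the expression \eqref{logphi} exceeds
its value at $\delta$ by at most $tc^2\delta^2$. Consequently
\[
 -nh(z_*t)=V_{\Sigma_{n,z_*}}(t)\le V_{\Sigma_n}(t)+3n\delta^2+o(n),
\]
and this is trivially true if $c=0$. We apply Lemma~\ref{lem:twosided} and let
$n\to+\infty$, then $\delta\to0$. The result is $\gamma\log t-h(z_*t)\le-h_*$ for all
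$t\in T$, that is, $\gamma\ge\gamma_*(\tau)$.
\end{proof}

\section{A density-based pole selection}\label{sec:poles}
For weak weights, high accuracy is needed on many time scales at once. We therefore
distribute the poles according to the accuracy required on each scale. In this section
and the next, $T=[1/\tau,1]$ with $1\le\tau<+\infty$, and $\ell:T\to[0,+\infty)$ satisfies
\begin{equation}\label{lip}
 |\ell(t)-\ell(t')|\le K|\log(t/t')|\qquad(t,t'\in T)
\end{equation}
for some $K\ge1$. We write $L=\max_T\ell$ and
\[
 I(\ell)=\frac2{\pi^2}\int_T\Bigl(\ell(t)-\tfrac12\log(1+\ell(t))\Bigr)\frac{dt}t,
 \qquad\Delta=L+K(1+\log\tau).
\]

Extend $\ell$ continuously to $(0,+\infty)$ by constants. For $v\in\R$ and a real
parameter $\kappa$, put
\[
 \lambda(v)=\ell(e^v)-\tfrac12\log\bigl(1+\ell(e^v)\bigr),\qquad
 \Omega(v)=\frac2\pi\lambda(v)+\kappa K.
\]
Both functions are $K$-Lipschitz, and $\ell(e^v)/2\le\lambda(v)\le\ell(e^v)$. We will
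always arrange that $\Omega\ge2K$. Then
\[
 U(v)=\log\Omega(v)-v
\]
satisfies $-3/2\le U'\le-1/2$ almost everywhere, and we can define
\[
 \omega=\Omega\circ U^{-1},\qquad u_0=U(0),\qquad u_1=U(-\log\tau).
\]
The function $\omega$ is $2K$-Lipschitz and constant on each side of $[u_0,u_1]$. We have
$0\le u_1-u_0\le\frac32\log\tau$, and the substitution $u=U(v)$ gives
\begin{equation}\label{mass}
 \frac1\pi\int_{u_0}^{u_1}\omega\,du=\frac1\pi\int_{-\log\tau}^0(\Omega-\Omega')\,dv
 =I(\ell)+\frac{\kappa K}\pi\log\tau+O(L).
\end{equation}

With the time $t=e^v$ we associate the line
\begin{equation}\label{line}
 \zeta=c(1+i\eta),\qquad tc^2=\Omega(v)/2.
\end{equation}
Its image under $\zeta\mapsto\zeta^2$ is a parabolic contour as in \cite{WT07}. Writing
$\zeta^2=e^{u+i\theta}$, we have $u=U(v)+\log\frac{1+\eta^2}2$ and $\theta=2\arctan\eta$.
For $\eta\ge0$, and with $\Omega=\Omega(v)$,
\begin{equation}\label{descent}
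 |u-U(v)|\le|\eta-1|,\qquad
 t\Re(\zeta^2)+\Omega\theta\le\frac\pi2\Omega-\frac\Omega2(\eta-1)^2.
\end{equation}
The second inequality holds because $\frac12(1-\eta^2)+2\arctan\eta$ equals $\pi/2$ at
$\eta=1$ and has the derivative $(1-\eta)(2+\eta+\eta^2)/(1+\eta^2)$.

Algorithm~\ref{algo} places poles with density $\omega/\pi$ on a logarithmic scale, with
some extra poles at both ends. For a power weight, the density tapers off almost
linearly towards early times. Geometric spacing goes back to Newman \cite{New64}, and
tapered spacing is familiar from the approximation of branch point singularities
\cite{Stahl03,TNW21}.

\begin{algorithm}[H]
\caption{Choosing real poles for a time-dependent tolerance}\label{algo}
\textbf{Input:} An interval $T=[1/\tau,1]$, and $\ell\ge0$ and $K\ge1$ satisfying \eqref{lip}.\\
\textbf{Output:} Distinct negative poles $\sigma_1,\dots,\sigma_n$.
\begin{algorithmic}[1]
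\STATE Form $\omega$, $u_0$, $u_1$ with $\kappa=20$.
\STATE Set $D=\omega$ on $[u_0-1,u_1+2]$, $D=9\omega$ on the two adjacent intervals of
length one, and $D=0$ elsewhere.
\STATE Set $n=\lfloor\frac1\pi\int_\R D(x)\,dx\rfloor$.
\FOR{$j=1$ to $n$}
\STATE Find the smallest $x_j$ with $\frac1\pi\int_{-\infty}^{x_j}D(x)\,dx=j$, and set
$\sigma_j=-e^{x_j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\tau<+\infty$, and let $\ell\ge0$ satisfy \eqref{lip} with $K\ge1$. Then
Algorithm~\ref{algo} returns a set $\Sigma$ of $n\le I(\ell)+C\Delta$ poles such that
$\rho_\Sigma(t)\le e^{-\ell(t)}$ for all $t\in T$.
\end{theorem}
\begin{proof}
The bound on $n$ follows from \eqref{mass} and $\omega\le L+20K$. Fix $t=e^v\in T$ and
consider the line \eqref{line}. By symmetry it suffices to treat $\eta\ge0$.

First let $1/4\le\eta\le3$. Then $-\log2\le u-U(v)\le\log5$, so $u\in[u_0-1,u_1+2]$. We have
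\[
 -\log|B(\zeta)|=\sum_{j=1}^ng(u-x_j),\qquad g(x)=\artanh\frac{\cos(\theta/2)}{\cosh(x/2)}.
\]
The kernel $g$ is even and decreases in $|x|$. It has the following properties.
\begin{enumerate}
\item[(i)] Its total variation is $2g(0)\le2\artanh(4/\sqrt{17})<5$.
\item[(ii)] For $x\ge0$ we have $g(x+1)\le\frac89g(x)$, since $\cosh\frac12\ge\frac98$ and
$\artanh$ is convex on $[0,1)$. Hence $\int_x^\infty g\le9\int_x^{x+1}g$.
\item[(iii)] We have $\int_\R g=\pi(\pi-\theta)$. Indeed, the integral vanishes at
$\theta=\pi$, and its derivative with respect to $\theta$ is
\[
 -\frac12\int_\R\frac{\sin(\theta/2)\cosh(x/2)}{\sinh^2(x/2)+\sin^2(\theta/2)}\,dx=-\pi.
\]
\item[(iv)] Since $g(x)\le\log\coth(|x|/4)=2\sum_{k\text{ odd}}e^{-k|x|/2}/k$, we have
$\int_\R|x|g(x)\,dx\le16\sum_{k\text{ odd}}k^{-3}<17$.
\end{enumerate}
The counting function of the points $x_j$ differs from $\frac1\pi\int_{-\infty}^xD$ by
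less than one. We integrate by parts and use (i), and then use (ii) together with the
constancy of $\omega$ on each side of $[u_0,u_1]$. This gives
\[
 -\log|B(\zeta)|\ge\frac1\pi\int_\R g(u-x)D(x)\,dx-5\ge\frac1\pi\int_\R g(u-x)\omega(x)\,dx-5.
\]
By (iii), (iv), and the Lipschitz bound for $\omega$, the right-hand side is at least
\[
 (\pi-\theta)\omega(u)-11K-5\ge(\pi-\theta)\Omega-27K.
\]
Now \eqref{descent} yields
$\log|\phi(\zeta)|\le27K-\frac\pi2\Omega-\frac\Omega2(\eta-1)^2$.

For $0\le\eta\le1/4$, formula \eqref{logphi} shows that $\log|\phi|$ exceeds its value at
$\eta=1/4$ by at most $\Omega/32$. For $\eta\ge3$ we use only
$\log|\phi|\le\frac\Omega2(1-\eta^2)$. In all three ranges we obtain
\[
 \log|\phi(c+ic\eta)|\le27K-\frac\pi2\Omega-\frac\Omega4(\eta-1)^2.
\]
Since $\pi\Omega=2\lambda(v)+20\pi K\ge1+\ell(t)$, Lemma~\ref{lem:hermite} gives
\[
 \rho_\Sigma(t)\le\frac4{\sqrt{\pi\Omega}}\,e^{27K-\pi\Omega/2}
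 \le4e^{(27-10\pi)K}e^{-\ell(t)}\le e^{-\ell(t)}.\qedhere
\]
\end{proof}

The approximants \eqref{approximant} used in this proof have simple poles and vanish at
infinity. They are thus of the form $\sum_j\alpha_j(t)/(z-\sigma_j)$, in which the $n$
linear solves are independent of each other.

\section{A lower bound for complex poles}\label{sec:lower}
We now show that no choice of poles can lower the main term in Theorem~\ref{thm:upper}.
The poles need not be real, distinct, or closed under conjugation.

The idea is to superpose exponentials into two unimodular functions that wind rapidly in
opposite directions. Counting the winding of their rational approximants, as in the
classical arguments of de la Vall\'ee Poussin and Rouch\'e, then bounds the degree. A
direct superposition would lose a factor of order $\log\tau$ in the error. We avoid this
by working on one scale at a time and joining the pieces with rational functions of
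degree two.

\begin{theorem}\label{thm:lower}
Let $\tau<+\infty$, and let $\ell\ge0$ satisfy \eqref{lip} with $K\ge1$. If a set
$\Sigma\subset\C\setminus[0,+\infty)$ of $n$ poles satisfies
$\rho_\Sigma(t)\le e^{-\ell(t)}$ for all $t\in T$, then $n\ge I(\ell)-C\Delta$.
\end{theorem}
\begin{proof}
Let $C_1\ge2$ be an absolute constant, to be fixed in Step~2. We write $C_0$ for absolute
constants that do not depend on $C_1$. By Theorem~\ref{thm:upper}, adjoining $O(\Delta)$
poles to $\Sigma$ ensures that $\rho_\Sigma\le e^{-2\pi C_1K}$ on $T$. Replacing $\ell$ by
$\max\{\ell,2\pi C_1K\}$ preserves \eqref{lip}, does not decrease $I(\ell)$, and changes
$\Delta$ by a bounded factor. We may therefore assume that $\ell\ge2\pi C_1K$. We use the
notation of section~\ref{sec:poles} with $\kappa=-C_1$, so that
\begin{equation}\label{Omegarange}
 2K\le\frac{\ell(e^v)}{2\pi}\le\Omega(v)\le\ell(e^v).
\end{equation}
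If $u_1\le u_0+2$, then \eqref{mass} gives $I(\ell)\le C\Delta$ and there is nothing to
prove. Otherwise let $Z=[e^{u_0+2},e^{u_1}]$.

\emph{Step 1: extension to all times.} Let $m=\lceil e^2L\rceil$,
$Q(z)=\prod_j(z-\sigma_j)$, and $X=\{P/Q:\deg P\le n+m\}$. This linear space contains
$\mathcal R_\Sigma$ and all polynomials of degree at most $m$. Measuring distances in the
maximum norm on $Z$, we claim that
\begin{equation}\label{alltimes}
 \dist(e^{-tz},X)\le e^{-\ell(t)}\qquad\text{for all }t>0.
\end{equation}
For $t\in T$ this follows from the hypothesis. For $t>1$ and $z\in Z$ we have
$tz\ge e^2\Omega(0)\ge\ell(1)$ by \eqref{Omegarange}, so the zero function suffices. For
$t<1/\tau$ we have $tz\le\Omega(-\log\tau)\le L$, and the Taylor polynomial of degree $m$
has error at most $L^{m+1}/(m+1)!\le e^{-L}$.

\emph{Step 2: test functions.} Define the entire functions
\[
 \widetilde\omega(y)=\frac1{\sqrt\pi}\int_\R\omega(x)e^{-(y-x)^2}dx,\qquad
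 \Psi(y)=\int_0^y\widetilde\omega,
\]
which are real on $\R$. The Gaussian kernel has integral one for every complex $y$, and
$\omega$ is $2K$-Lipschitz. Hence
\begin{equation}\label{smooth}
 |\widetilde\omega(u+i\theta)-\omega(u)|\le C_0K\qquad(u\in\R,\ |\theta|\le\pi).
\end{equation}
The functions $F_\pm(z)=\exp(\pm i\Psi(\log z))$ are analytic in $\C\setminus(-\infty,0]$
and unimodular for $z>0$. Integrating \eqref{smooth} in $\theta$ gives
\begin{equation}\label{Fbound}
 |F_\pm(e^{u+i\theta})|\le\exp\bigl(|\theta|\omega(u)+C_0K\bigr)\qquad(|\theta|<\pi).
\end{equation}
For $b>0$ let $\psi_b(z)=4bz/(z+b)^2$. The function
$\psi_b(e^u)=\cosh^{-2}\bigl(\frac{u-\log b}2\bigr)$ of $u$ has maximum $1$ and integral
$4$, and its logarithm is $1$-Lipschitz. Moreover,
$|\psi_b(e^{u+i\theta})|\le\psi_b(e^u)/\cos^2(\theta/2)$.

Let $f=F_\pm\psi_b$. Then $f(z)=O(1/|z|)$ as $z\to\infty$ in the slit plane, and
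\[
 k(t)=\frac1{\pi i}\int_{\Re\zeta=c}e^{t\zeta^2}f(\zeta^2)\,\zeta\,d\zeta\qquad(t>0)
\]
does not depend on $c>0$. Given $z>0$, choose $c^2<z$. Fubini's theorem and the residue at
$\zeta=\sqrt z$ give
\begin{equation}\label{laplace}
 \int_0^\infty k(t)e^{-tz}\,dt
 =\frac1{\pi i}\int_{\Re\zeta=c}\frac{f(\zeta^2)\,\zeta}{z-\zeta^2}\,d\zeta=f(z).
\end{equation}

To estimate $k$ at $t=e^v$, we use the line \eqref{line}. On it, for $\eta\ge0$, we have
$\cos^{-2}(\theta/2)=1+\eta^2\le2e^{|\eta-1|}$. By \eqref{Fbound} and \eqref{descent},
\begin{align*}
 t|k(t)|&\le\frac\Omega\pi\int_0^\infty e^{t\Re(\zeta^2)+\theta\omega(u)+C_0K}\,
 \psi_b(e^u)\,(1+\eta^2)^{3/2}\,d\eta\\
 &\le\Omega\,e^{\pi\Omega/2+C_0K}\,\psi_b(e^{U(v)})
 \int_0^\infty e^{-\Omega(\eta-1)^2/2+9K|\eta-1|}\,d\eta.
\end{align*}
As $\Omega\ge2K$, we have $9K|\eta-1|\le\frac\Omega4(\eta-1)^2+41K$. So the last integral
is at most $e^{C_0K}\Omega^{-1/2}$. By \eqref{Omegarange} and the definition of $\Omega$,
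we also have $\Omega^{1/2}e^{\pi\Omega/2}\le e^{\ell(t)-\pi C_1K/2}$. Therefore
\[
 t|k(t)|e^{-\ell(t)}\le e^{(C_0-\pi C_1/2)K}\,\psi_b(e^{U(v)}).
\]
Since $|U'|\ge1/2$, the last factor has integral at most $8$ over $v\in\R$. The distance to
$X$ is a continuous seminorm, so \eqref{alltimes} and \eqref{laplace} yield
\begin{equation}\label{local}
 \dist(F_\pm\psi_b,X)\le\int_0^\infty|k(t)|e^{-\ell(t)}\,dt
 \le8e^{(C_0-\pi C_1/2)K}<\frac1{20}
\end{equation}
for every $b>0$, once $C_1$ is fixed large enough.

\emph{Step 3: joining the pieces.} Let $J=\lceil u_1-u_0\rceil$ and $b_j=e^{u_0+j}$ for
$0\le j\le J$. On $Z$ we have
\[
 \sum_j\psi_{b_j}\le5,\qquad S:=\sum_j\psi_{b_j}^2\ge\cosh^{-4}(1/4)>\frac12.
\]
By \eqref{local} there are $r_{j,\pm}\in X$ within $1/20$ of $F_\pm\psi_{b_j}$ on $Z$. The
functions $r_\pm=\sum_j\psi_{b_j}r_{j,\pm}$ then satisfy
\begin{equation}\label{global}
 |r_\pm-F_\pm S|\le\tfrac14\le\tfrac12S\qquad\text{on }Z.
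\end{equation}
They have the common denominator $Q(z)\prod_j(z+b_j)^2$, with numerators $P_\pm$ of degree
at most $N=n+m+2J+2$.

\emph{Step 4: counting the winding.} By \eqref{global}, $P_\pm$ have no zeros on $Z$, and a
continuous argument of $P_+/P_-=r_+/r_-$ stays within $\pi/3$ of $2\Psi(\log z)$. Along a
real interval, the argument of each linear factor of $P_\pm$ changes by at most $\pi$. Hence
\[
 2\bigl(\Psi(u_1)-\Psi(u_0+2)\bigr)-2\pi/3\le2\pi N.
\]
On the other hand, \eqref{smooth}, \eqref{mass}, and $\omega\le L$ give
\[
 \Psi(u_1)-\Psi(u_0+2)\ge\int_{u_0}^{u_1}\omega\,du-2L-C_0K(u_1-u_0)\ge\pi I(\ell)-C\Delta.
\]
Since $N-n\le C\Delta$, the theorem follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{count}, both for real and
for complex poles.

\section{Convergence rates for power weights}\label{sec:rates}
We return to the error \eqref{werr}, with $\beta>0$ and $1<\tau\le+\infty$. For $\Lambda>0$,
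take $\ell(t)=\Lambda+\beta\log t$ on the part of $T$ where this is nonnegative, and
$K=\max\{1,\beta\}$. This part is a compact interval of logarithmic length at most
$\Lambda/\beta$. On the rest of $T$ we have $t^\beta\rho_\Sigma(t)\le t^\beta\le e^{-\Lambda}$
for every $\Sigma$. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus provide an absolute
constant $C_2$ such that
\begin{equation}\label{invert}
\begin{aligned}
 n\ge I(\ell)+C_2\Delta&\quad\Longrightarrow\quad E^\R_{n,\beta}\le e^{-\Lambda},\\
 n<I(\ell)-C_2\Delta&\quad\Longrightarrow\quad E^\C_{n,\beta}\ge e^{-\Lambda},
\end{aligned}
\end{equation}
where $\Delta\le\Lambda+K(1+\Lambda/\beta)$.

\subsection{A fixed exponent}
\begin{theorem}\label{thm:fixed}
Let $T=(0,1]$ and $\beta>0$. There are constants $c_\beta,C_\beta>0$ such that, for all $n\ge1$,
\[
 c_\beta\,n^{-1/4}e^{-\pi\sqrt{\beta n}}\le E^\C_{n,\beta}\le E^\R_{n,\beta}
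 \le C_\beta\,n^{-1/4}e^{-\pi\sqrt{\beta n}}.
\]
By contrast, $E^{\rm conc}_{n,\beta}\ge\frac18(23n^2)^{-2\beta}$.
\end{theorem}
\begin{proof}
For $\Lambda\ge1$ we have $\Delta=O_\beta(\Lambda)$ and
\[
 I(\ell)=\frac2{\pi^2\beta}\int_0^\Lambda\bigl(x-\tfrac12\log(1+x)\bigr)\,dx
 =\frac{\Lambda^2-\Lambda\log\Lambda}{\pi^2\beta}+O_\beta(\Lambda).
\]
Take $\Lambda=\pi\sqrt{\beta n}+\frac14\log n+a$ with a fixed $a\in\R$. For $n\ge n_0(a,\beta)$,
\[
 I(\ell)\pm C_2\Delta=n+\frac{2a}{\pi\sqrt\beta}\sqrt n+O_\beta(\sqrt n),
\]
with an implied constant independent of $a$. By \eqref{invert}, a large negative $a$ gives
the upper bound and a large positive $a$ gives the lower bound, for all large $n$. The errors
are nonincreasing in $n$ and at most one, so the remaining $n$ are covered by adjusting the
constants.

Now let all poles lie at $-b$. Each $r\in\mathcal R_\Sigma$ is a polynomial $P$ of degree at
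most $n$ in $y=b/(z+b)\in[0,1]$. If its error at time $t$ is below $1/8$, then $|P|\le9/8$,
and Markov's inequality gives $|P'|\le9n^2/4$ on $[0,1]$. Consecutive values of $r$ at
$z=0,\,1/t,\,+\infty$ differ by more than $1/10$. These points correspond to
$y=1,\,bt/(1+bt),\,0$, and it follows that $(23n^2)^{-1}<bt<23n^2$. This cannot hold for both
$t=1$ and $t=(23n^2)^{-2}$, which proves the last claim.
\end{proof}

\subsection{An exponent proportional to the degree}
For $\beta=\gamma n$, let $R_0$ be the solution of
$\int_T\max\{R_0+\gamma\log t,0\}\,dt/t=\pi^2/2$. Explicitly,
\[
 R_0=\begin{cases}
 \pi\sqrt\gamma&\text{if }\sqrt\gamma\log\tau\ge\pi,\\[1mm]
 \dfrac{\pi^2}{2\log\tau}+\dfrac\gamma2\log\tau&\text{otherwise.}
 \end{cases}
\]

\begin{theorem}\label{thm:geometric}
There are absolute constants $c_3,C_3>0$ with the following property. If $\gamma>0$,
$1<\tau\le+\infty$, and $R_0\le c_3$, then for all sufficiently large $n$,
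\[
 e^{-n(R_0+C_3R_0^2)}\le E^\C_{n,\gamma n}\le E^\R_{n,\gamma n}\le e^{-n(R_0-C_3R_0^2)}.
\]
For $\tau=+\infty$ and $0<\gamma\le1$, the best exponent for concentrated poles satisfies
$h(q^*)\le4\gamma\log(1/\gamma)+C\gamma$.
\end{theorem}
\begin{proof}
Let $R_0\le1$, $n\ge1/\gamma$, and $\Lambda=\vartheta R_0n$ with a fixed $\vartheta\in[1/2,2]$.
Since $R_0\ge\pi\sqrt\gamma$, we have $\gamma\le R_0$, and so
$\Delta\le2\Lambda+\gamma n\le5R_0n$. As $n\to+\infty$,
\[
 \frac{I(\ell)}n\to Y(\vartheta):=\frac2{\pi^2}\int_T\max\{\vartheta R_0+\gamma\log t,0\}\,\frac{dt}t.
\]
The function $Y$ is convex on $[0,+\infty)$, with $Y(0)=0$ and $Y(1)=1$. Hence
$Y(\vartheta)\le\vartheta$ for $\vartheta\le1$, and $Y(\vartheta)\ge\vartheta$ for
$\vartheta\ge1$. The first claim follows from \eqref{invert} with $\vartheta=1\mp C_3R_0$,
where $C_3=6C_2$ and $c_3=\min\{1,1/(2C_3)\}$.

By \eqref{param}, $h(z)=O(z^{1/3})$ as $z\to0$. As $z\to+\infty$, the root in
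\eqref{andersson} is $\widetilde z=O(1/z)$, so $h(z)=O(1/z)$. Thus
$h(z)\le C\min\{z^{1/3},1/z\}$. If $q^*\ge1/\gamma$, this gives $h(q^*)\le C\gamma$.
Otherwise we use $h(q^*)=R(q^*)$ from the proof of Theorem~\ref{thm:threshold} and take
$t=\gamma^4$:
\[
 h(q^*)\le h(q^*\gamma^4)+4\gamma\log(1/\gamma)\le C\gamma+4\gamma\log(1/\gamma).\qedhere
\]
\end{proof}

On $T=(0,1]$, distinct real poles therefore reach the exponent $\pi\sqrt\gamma+O(\gamma)$.
Its ratio to the best exponent for concentrated poles tends to infinity as $\gamma\to0$.

\subsection{Comparison with computed degrees}
For a constant tolerance $e^{-L}$, the main term in \eqref{count} grows by
$\frac{2\log10}{\pi^2}\bigl(L-\frac12\log(1+L)\bigr)$ poles for each decade added to the time
interval. Table~\ref{tab} compares this number with the RKFIT degrees reported by B\"orner and
G\"uttel \cite[Table~1]{BG25}. The two differ by less than one pole per decade. This is only
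an illustration, since those degrees are not certified to be minimal.

\begin{table}[H]
\centering
\begin{tabular}{lccccc}
\hline
tolerance & $10^{-2}$ & $10^{-4}$ & $10^{-6}$ & $10^{-8}$ & $10^{-10}$\\
\hline
RKFIT degree, $\tau=10$ & 5 & 9 & 14 & 18 & 23\\
RKFIT degree, $\tau=10^5$ & 14 & 26 & 38 & 52 & 63\\
mean increase per decade & 2.25 & 4.25 & 6.00 & 8.50 & 10.00\\
main term of \eqref{count} per decade & 1.75 & 3.76 & 5.82 & 7.90 & 10.00\\
\hline
\end{tabular}
\caption{\textit{Growth of the degree with the time ratio $\tau$.}}\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}
For the weight $t^{\gamma n}$ we have found the asymptotically best concentrated pole for every
$\gamma>0$, together with the exact range of $\gamma$ in which $-n/(\sqrt2\,t_{\max})$ gives the
best geometric rate among all real poles. For tolerances whose logarithm is Lipschitz in
$\log t$, explicit real poles match the main term of a lower bound that holds for all complex
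poles. For a fixed weight $t^\beta$ with $\beta>0$ on $(0,1]$, this determines the best error
up to a constant factor.

For a given $\gamma<\gamma_*(\tau)$ we have only bounds on the best rate over all real poles,
and we have not determined at which $\gamma$ concentration ceases to be optimal. The constants
$20$ and $9$ in Algorithm~\ref{algo} were chosen to keep the proof short and are too
conservative for the degrees used in practice. All results assume exact arithmetic; applying
the floating-point analysis of \cite[section~4]{GS26} to the new poles would require bounds on
their residues.

\end{document}
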